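# Limiting likelihood ratios of row-column exchangeable alternatives to an i.i.d. matrix, away from critical sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a matrix with i.i.d. entries, drawn from a fixed law on a finite set, against an arbitrary sequence of dissociated row-column exchangeable matrices. No rank, smoothness, moment or contiguity condition is placed on the alternatives. Multiply the numbers of observed rows and columns by a factor $t$. We prove that, along a subsequence and for all but countably many $t$, the likelihood ratio converges under the null to $\kappa\exp(\sigma X-\sigma^2/2)$, where $X$ is standard Gaussian and $\kappa\in[0,1]$, $\sigma\ge0$ are constants. The Gaussian term is a series of degenerate $U$-statistics with connected support graphs. In particular, contiguity on a slightly larger matrix implies local asymptotic normality along subsequences. The exceptional sizes cannot be removed, even under mutual contiguity. We extend the result to unipartite graphs, and to Gaussian and Poisson matrices whose signal strength is also scaled by $t$. Up to an average over label symmetries, it also holds when the null is a fixed latent block model with positive parameters and the dimensions satisfy $\log(mn)=o(m\wedge n)$.

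**Keywords:** local asymptotic normality, contiguity, row-column exchangeability, degenerate $U$-statistics, graphons.

## Introduction

Consider $n$ independent observations on a finite set. When their common law is a perturbation of order $n^{-1/2}$ of a fixed law with full support, the log-likelihood ratio is asymptotically a rescaled empirical mean, and hence Gaussian. This property, *local asymptotic normality* (LAN), identifies the optimal tests and their power (van der Vaart, 1998, Ch. 6–7). We ask what replaces it for exchangeable networks.

**Motivation and applications.** Le Minh (2024) showed that degenerate $U$-statistics of bipartite networks are asymptotically Gaussian when their principal support graphs are connected, and suggested that their fast rates should lead to powerful tests. Whether these statistics carry *all* the available information is a question about the likelihood ratio. That ratio is an integral over one latent variable per node, and the alternatives include block models with many blocks, planted submatrices, high-dimensional geometric models and algebraic constructions. Its limit is usually derived one model at a time. We show that the form of the limit does not depend on the model.

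**Likelihood ratios of RCE matrices.** An infinite random matrix $Y$ is *row-column exchangeable* (RCE) if its law is unchanged by permuting rows and, separately, columns. It is *dissociated* if submatrices with no common row or column are independent. Until Section 4, the setting is as follows.

- The entries take values in a finite set $\mathcal Y$.
- Under the null $P$, they are i.i.d. with a fixed law $\pi$ of full support.
- The alternatives $Q=Q_N$, $N\ge1$, are arbitrary dissociated RCE laws.
- The dimensions $m=m_N$ and $n=n_N$ tend to infinity at arbitrary rates.

Rows and columns are both called *vertices*, and $Y_A$ is the submatrix on a vertex set $A$. For $t>0$, the *window* $V_t$ consists of the first $\lfloor tm\rfloor$ rows and the first $\lfloor tn\rfloor$ columns. We write $L_t$ for the likelihood ratio of $Y_{V_t}$ under $Q$ against $P$. Recall that $Q$ is *contiguous* to $P$ if $P(E_N)\to0$ implies $Q(E_N)\to0$.

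*Example A (Saturated rows).* Let $\pi$ be uniform on $\{-1,1\}$, let $m=n=N$, and fix $\omega>0$ and $b\in\mathbb R$. Under $Q$, each row independently consists of ones with probability $\omega/N$, and otherwise has i.i.d. entries of mean $b/N$. Under $P$, with high probability no row of $V_t$ consists of ones, so
$$L_t=(1-\omega/N)^{\lfloor tN\rfloor}\prod_{i,j}(1+bY_{ij}/N)+o_P(1)\ \xrightarrow{\mathcal D}\ e^{-\omega t}\exp(btX-b^2t^2/2).$$
With probability $1-e^{-\omega t}$ the alternative reveals itself, and otherwise it looks like a Gaussian shift. Moments do not detect this structure, since $\mathbb E_PL_t^2$ and the $Q$-mean of the standardized signed two-star count both diverge.

**Preview of running examples.** Example A displays the general behavior. Example B (binary inner products, Section 3.2) shows that it can fail at a critical size.

**Contribution.** In the setting above, Theorem 3.1 states that along a subsequence, and for all but countably many $t$,
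$$L_t\ \xrightarrow{\mathcal D}\ \kappa(t)\exp\Big(\sum_C\mu_Ct^{v(C)/2}X_C-\frac12\sum_C\mu_C^2t^{v(C)}\Big).$$
The sums run over connected graphs $C$ with $v(C)$ vertices, and the $X_C$ are the independent Gaussian limits of the corresponding $U$-statistics. The numbers $\mu_C$ and the nonincreasing function $\kappa$ are deterministic. This has three consequences.

1. If the total variation distance on $V_{1+\varepsilon}$ stays away from $1$, then $P$ is contiguous to $Q$ on $V_1$.
2. If $Q$ is contiguous to $P$ on $V_{1+\varepsilon}$, then LAN holds on $V_1$ along subsequences, and finitely many connected $U$-statistics come arbitrarily close to the optimal power.
3. Away from the exceptional sizes, every limiting optimal power curve belongs to one two-parameter family.

**Relation to prior work.** Graph-indexed decompositions are due to Janson and Nowicki (1991) and Janson (1994), and to Le Minh (2024) for RCE matrices. Le Minh (2026) treats disconnected support graphs, and drifting laws under fourth-moment conditions. These works describe the law of a given statistic.

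Small subgraph conditioning (Robinson and Wormald, 1992; Janson, 1995) identifies a likelihood ratio when its second moment matches the contribution of short cycles. Banerjee (2018) and Banerjee and Ma (2017) develop this approach for block models. Log-normal limits are also known for rank-one Gaussian models (El Alaoui and Jordan, 2018; El Alaoui et al., 2020), spherical geometric graphs (Mao and Wee, 2026) and parametric block models (Bickel et al., 2013). Each proof uses the form of the alternative.

Two general results are closer to ours. Hsieh et al. (2026) deduce indistinguishability after noise from low-degree moment bounds, for exchangeable binary vectors and for individual subgraph counts of Gaussian matrices. Nagda and Wein (2026) consider additive Gaussian models that satisfy a ratio-of-norms bound and an expansion property. They show that a test beating the low-degree likelihood ratio yields a consistent test at a slightly higher signal strength. Their result also controls running time, which ours does not.

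Our Proposition 3.2 borrows their mechanism, which comes from Nagda and Raghavendra (2025): a small loss of information damps the high-degree part of a bounded function. It is also akin to Friedgut's (1999) principle that coarse thresholds are caused by small subgraphs. The main new steps are Propositions 2.2 and 3.3, which identify the limit without any moment information on the alternative.

**Summary and outline.** Section 1 introduces the statistics. Section 2 decomposes them under the alternative. Section 3 gives the main theorem and its applications, and Section 4 the extensions. The longer proofs are in the appendices.

## 1. Graph-indexed statistics

In this section, we set up the latent variables of the alternative and a basis of statistics adapted to the null.

### 1.1 Aldous–Hoover–Kallenberg variables

A dissociated RCE law can be realized as $Y_{ij}=\phi_N(\xi_i,\eta_j,\zeta_{ij})$, where $\phi_N$ is measurable and the *AHK variables* $\xi_i,\eta_j,\zeta_{ij}$ are i.i.d. uniform on $[0,1]$ (Aldous, 1981; Kallenberg, 2005). We also write $Q$ for the probability on this latent space.

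The variables *attached* to row $i$ are $\xi_i$ and $(\zeta_{ij})_j$, and similarly for a column. The operator $\mathbb E_u$ integrates out the variables attached to the vertex $u$. These operators are commuting orthogonal projections. We let $\mathcal F(A)$ be the $\sigma$-field generated by the AHK variables whose indices all lie in $A$. A random variable is *symmetric in $A$* if it is invariant under permutations of the rows of $A$ and of the columns of $A$.

### 1.2 An orthonormal basis

Fix an orthonormal basis $e_0=1,e_1,\dots$ of $L^2(\pi)$. A *graph* $G$ is a finite bipartite graph on rows and columns, without isolated vertices, in which each edge $ij$ has a color $k(ij)\ge1$. Isomorphisms preserve sides and colors. Let $v(G)$ be the number of vertices, and let $\mathcal C$ be the set of isomorphism classes of nonempty connected graphs. If $A$ contains $c_G(A)\ge1$ copies of $G$, put
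$$\chi_G=\prod_{ij\in E(G)}e_{k(ij)}(Y_{ij}),\qquad Z_G(A)=c_G(A)^{-1/2}\sum_{G'\text{ copy of }G\text{ in }A}\chi_{G'}.$$
Under $P$, $Z_G(A)$ is a standardized $U$-statistic whose principal support graphs are the uncolored copies of $G$. We write $Z(A)=(Z_C(A))_{C\in\mathcal C}$ and give $\mathbb R^{\mathcal C}$ the product topology.

The $\chi_G$ with vertices in $A$, including $\chi_\emptyset=1$, form an orthonormal basis of the functions of $Y_A$ under $P$. Hence the $Z_G(A)$, one per isomorphism class, form an orthonormal basis of the symmetric functions. For $s\le t$,
$$\mathbb E_P[Z_G(V_t)\mid Y_{V_s}]=\varrho_GZ_G(V_s),\qquad \varrho_G^2=\frac{c_G(V_s)}{c_G(V_t)}\longrightarrow(s/t)^{v(G)}.\tag{1}$$
If $G$ has $r$ rows, then $c_G(V_1)=(m)_r(n)_{v(G)-r}/|\mathrm{Aut}(G)|$, where $(m)_r$ is the falling factorial, and similarly for other windows. So for $s<t$ there is $\theta<1$ such that $\varrho_G\le\theta^{v(G)}$ for all $G$ and all large $N$.

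If $G$ has $k_C$ components of class $C$, let $H_G(x)=\prod_C\mathrm{He}_{k_C}(x_C)/\sqrt{k_C!}$, where $\mathrm{He}_k$ is the monic Hermite polynomial. The next lemma is the bipartite form of a result of Janson (1994). We prove it in Appendix A because the argument is reused.

**Lemma 1.1.** *Let $s\le t$. Under $P$, the pairs $(Z_C(V_s),Z_C(V_t))$, $C\in\mathcal C$, converge in law and with all moments to independent Gaussian pairs with standard margins and correlation $(s/t)^{v(C)/2}$. Moreover, $Z_G(V_t)-H_G(Z(V_t))\to0$ in $L^2(P)$ for every $G$.*

## 2. Decomposition under the alternative

In this section, we isolate the part of $Q$ that cannot be told apart from $P$. On that part, all lower-order Hoeffding components of a connected $U$-statistic turn out to add up to a constant.

### 2.1 The contiguous part

By Jensen's inequality, $t\mapsto\mathbb E_P[L_t\wedge M]$ is nonincreasing. By Helly's theorem and a diagonal argument, we can pass to a subsequence along which
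$$\kappa_M(t)=\lim_N\mathbb E_P[L_t\wedge M]$$
exists for all $t>0$ and all integers $M\ge1$. Put $\kappa(t)=\sup_M\kappa_M(t)\in[0,1]$.

On $V_t$, $Q$ is contiguous to $P$ if and only if $\kappa(t)=1$. Since $\kappa_1\le\kappa_M\le M\kappa_1$, the total variation distance tends to $1$ if and only if $\kappa(t)=0$. We call $t$ *critical* if $\kappa$ is not right-continuous at $t$. As $\kappa$ is nonincreasing, there are at most countably many critical sizes.

On the latent space, define
$$W_{t,M}=1\wedge(M/L_t),\qquad d\nu_{t,M}=W_{t,M}\,dQ.$$
The measure $\nu_{t,M}$ is at most $Q$ and is invariant under permutations of the rows and columns of $V_t$. For bounded functions $f$ of $Y_{V_t}$,
$$\int f\,d\nu_{t,M}=\mathbb E_P[(L_t\wedge M)f].\tag{2}$$
Consequently, for $s\le t$,
$$\mathbb E_Q[W_{t,M'}(1-W_{s,M})]\le M'\,P(L_s>M)\le M'/M.\tag{3}$$
Informally, a matrix that looks like the null has submatrices that look like the null.

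### 2.2 Top-level projections

Define the Hoeffding projection, taken under $Q$, that involves all the vertices of $G$:
$$\chi_G^\circ=\prod_{u\in V(G)}(I-\mathbb E_u)\,\chi_G.$$
It is bounded uniformly in $N$ and $\mathcal F(V(G))$-measurable, and $\mathbb E_u\chi_G^\circ=0$ for every $u\in V(G)$. Define $Z_G^\circ$ from $\chi_G^\circ$ as $Z_G$ was defined from $\chi_G$. When $Q=P$, we have $\chi_G^\circ=\chi_G$.

**Lemma 2.1.** *Suppose that $\kappa$ is not identically zero. Then:*

1. *$\mathbb E_Qf\to\mathbb E_Pf$ for every bounded function $f$ of a fixed finite submatrix;*
2. *$\chi_G-\chi_G^\circ\to0$ in $L^2(Q)$ for every $G$;*
3. *Lemma 1.1 holds with $(P,Z)$ replaced by $(Q,Z^\circ)$.*

### 2.3 Rigidity of the lower-order components

The remainder $Z_C-Z_C^\circ$ need not be tight under $Q$, as the two-star in Example A shows. On the contiguous part, it is asymptotically deterministic.

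**Proposition 2.2.** *Along a further subsequence, there is $\mu\in\mathbb R^{\mathcal C}$ such that, for every $C\in\mathcal C$, every $M$ and every $t$ with $\kappa(t)>0$,*
$$Z_C(V_t)-Z_C^\circ(V_t)\longrightarrow\mu_Ct^{v(C)/2}\quad\text{in }\nu_{t,M}\text{-measure}.$$

Both results are proved in Appendix B.

*Remark 1.* If $\kappa(t)=1$, it follows that under $Q$ the $Z_C(V_t)$ converge to independent $\mathcal N(\mu_Ct^{v(C)/2},1)$ variables, even when $t$ is critical. A contiguous dissociated alternative can only shift the means of these statistics.

## 3. Asymptotic behavior

In this section, we determine the limit of the likelihood ratio and draw its consequences for testing.

### 3.1 Limit of the likelihood ratio

Let $X=(X_C)_{C\in\mathcal C}$ be i.i.d. standard Gaussian. Put $\sigma^2(t)=\sum_C\mu_C^2t^{v(C)}$ and, when this is finite,
$$\Lambda_t(X)=\exp\Big(\sum_C\mu_Ct^{v(C)/2}X_C-\sigma^2(t)/2\Big).$$

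**Theorem 3.1.** *Let $P$ have i.i.d. entries with a fixed law of full support on a finite set. Let $Q_N$ be any dissociated RCE laws on that set, and let $m_N,n_N\to\infty$. Every subsequence has a further subsequence along which $\kappa$ is defined and the following hold for some $\mu\in\mathbb R^{\mathcal C}$.*

1. *$\sigma^2(t)<\infty$ whenever $\kappa(t)>0$.*
2. *For every non-critical $t$, under $P$,*
$$\big(L_t,Z(V_t)\big)\xrightarrow{\mathcal D}\big(\kappa(t)\Lambda_t(X),X\big),$$
*where the first coordinate of the limit is $0$ if $\kappa(t)=0$.*

For non-critical $t$ with $\kappa(t)>0$, truncating the series gives an expansion. If $D_N\to\infty$ slowly enough, then
$$L_t=\kappa(t)\,e^{T_N-\sigma^2(t)/2}+o_P(1),\qquad T_N=\sum_{v(C)\le D_N}\mu_Ct^{v(C)/2}Z_C(V_t)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(t)).\tag{4}$$

The proof rests on two propositions, proved in Appendix C. We work along the subsequence of Proposition 2.2. Under $P$, the sequence $(L_t,Z(V_t))$ is tight. Let $(L,X)$ be any of its limit points in law. Then $X$ is standard Gaussian by Lemma 1.1, and $\mathbb E[L\wedge M]=\kappa_M(t)$, so $\mathbb EL=\kappa(t)$.

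**Proposition 3.2.** *If $t$ is not critical, then $L$ is almost surely a function of $X$.*

**Proposition 3.3.** *If $\kappa(t)>0$, then $\sigma^2(t)<\infty$. If moreover $t$ is not critical, then $\mathbb E[L\mid X]=\kappa(t)\Lambda_t(X)$.*

The second proposition says that, under $Q$, the event of looking like the null is asymptotically independent of $Z^\circ$. The reason is that this event decreases with the window, whereas $Z^\circ$ can move from any value to any other between two window sizes.

*Proof of Theorem 3.1.* The first claim is part of Proposition 3.3. Let $t$ be non-critical. If $\kappa(t)=0$, then $L=0$. Otherwise $L=\mathbb E[L\mid X]=\kappa(t)\Lambda_t(X)$ by the two propositions. All limit points therefore have the stated law. ∎

### 3.2 Applications

The assumptions of Theorem 3.1 remain in force.

**Corollary 3.4.** *Let $\varepsilon>0$.*

1. *If the total variation distance between $P$ and $Q_N$ on $V_{1+\varepsilon}$ has $\limsup<1$, then $P$ is contiguous to $Q_N$ on $V_1$.*
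2. *If $Q_N$ is contiguous to $P$ on $V_{1+\varepsilon}$, then every subsequence has a further subsequence along which $\log L_1=T_N-\sigma^2(1)/2+o_P(1)$, with $T_N$ as in (4).*

*Proof.* It suffices to argue along the subsequences of the theorem. In the first case $\kappa(1+\varepsilon)>0$. For a non-critical $t\in[1,1+\varepsilon]$, the limit of $L_t$ is almost surely positive. By Le Cam's first lemma, $P$ is contiguous to $Q_N$ on $V_t$, and hence on $V_1$. In the second case $\kappa=1$ on $(0,1+\varepsilon]$, so $1$ is not critical and (4) applies. ∎

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Corollary 3.5.** *Along the subsequence of Theorem 3.1, for non-critical $t$, the greatest power of a test of level $\alpha\in(0,1)$ on $V_t$ converges to*
$$1-\kappa(t)\,\Phi\big(z_\alpha-\sigma(t)\big).$$
*If $\kappa(t)=1$, tests based on finitely many $Z_C$ come arbitrarily close to this power.*

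*Proof.* By the Neyman–Pearson lemma, the least type II error is the integral over $[0,1-\alpha]$ of the quantile function of $L_t$ under $P$. On this interval the quantile function is at most $1/\alpha$, so the integral converges to $\kappa(t)\Phi(z_\alpha-\sigma(t))$.

Let $\kappa(t)=1$ and $\sigma(t)>0$, the case $\sigma(t)=0$ being trivial. Truncate $T_N$ at a fixed $D$. By Remark 1, the resulting test has limiting power $1-\Phi(z_\alpha-\sigma_D)$, where $\sigma_D^2=\sum_{v(C)\le D}\mu_C^2t^{v(C)}$ increases to $\sigma^2(t)$. ∎

When the means of the statistics converge, they give $\mu$. The proof is in Appendix C.

**Corollary 3.6.** *Suppose that $\mathbb E_QZ_C(V_1)\to b_C\in\mathbb R$ for every $C\in\mathcal C$. Then Theorem 3.1 holds with $\mu=b$. If two sequences of alternatives have the same limits $b_C$ and are both contiguous to $P$ on $V_{1+\varepsilon}$, then their total variation distance on $V_1$ tends to $0$.*

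In particular, if all the $b_C$ vanish, then $L_t\to\kappa(t)$ in probability at non-critical sizes. A test can then gain power only through events of vanishing null probability.

**Running example A: Saturated rows.** Here $\kappa(t)=e^{-\omega t}$ and no size is critical. The single edge has $\mu_C=b$. All other coefficients vanish, although the standardized two-star count has diverging mean.

**Running example B: Binary inner products.** Let $\pi$ be uniform on $\mathbb F_2$ and $m=n=N$. Under $Q$, let $Y_{ij}=\langle x_i,y_j\rangle$ for independent uniform vectors $x_i,y_j\in\mathbb F_2^N$.

For $t<1$, the row vectors in the window are linearly independent with high probability, so $L_t\to1$. For $t>1$, the rank separates the two laws, so $L_t\to0$.

At $t=1$, the matrix is under $Q$ a product of two independent uniform square matrices. By invariance under invertible linear maps, $L_1$ is a function of the corank. Under $P$, each fixed corank has positive limiting probability, equal to $\beta=\prod_{k\ge1}(1-2^{-k})$ for corank $0$. The corank is tight under $Q$, so $Q$ is contiguous to $P$. Requiring one factor to be invertible gives $L_1\ge\beta$, so the contiguity is mutual.

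On corank $0$ we have $L_1\to\beta$, while on corank $1$ we have $L_1\ge2\beta$. Every limit of $L_1$ thus has an atom and is not constant. Critical sizes must therefore be excluded from Theorem 3.1, and Corollary 3.4(2) fails for $\varepsilon=0$.

## 4. Extensions

### 4.1 Unipartite graphs

The two sides of the matrix enter the proofs only through the number of copies of a graph and the permutations that are allowed. Consider instead dissociated, jointly exchangeable symmetric arrays without diagonal, such as graphon random graphs. Let $V_t$ be the first $\lfloor tn\rfloor$ vertices and allow all simple graphs, so that $c_G(A)=(|A|)_{v(G)}/|\mathrm{Aut}(G)|$. Theorem 3.1 and its corollaries then hold with the same proofs. They apply to any sequence of graphons tested against $G(n,p)$ with fixed $p\in(0,1)$.

### 4.2 Weighted matrices

Infinite alphabets require a restriction. If $\pi$ is uniform on $[0,1]$ and $Q$ has i.i.d. entries with density proportional to $1+\mathbf 1_{[0,1/(mn)]}$, then $\log L_t$ has a shifted and scaled Poisson limit for every $t$. For the two usual noise models, it suffices to let $t$ scale the signal as well.

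Let $\Theta$ be any real dissociated RCE matrix, with a law depending on $N$. Given $\Theta$, we observe independent entries on $V_t$ from one of the following models.

- *Gaussian:* $Y_{ij}\sim\mathcal N(t\Theta_{ij},1)$, with null $\Theta\equiv0$.
- *Poisson:* $Y_{ij}\sim\mathcal P(t\Theta_{ij})$, where $\Theta\ge0$, with null $\Theta\equiv1$.

Let $L_t^*$ be the likelihood ratio. Smaller values of $t$ can be simulated from larger ones, so $\kappa^*(t)$ can be defined along a subsequence as in Section 2.1. Build $Z$ from an orthonormal basis of bounded functions for the null law of an entry.

**Theorem 4.1.** *In either model, suppose that $\kappa^*$ is right-continuous at $t$. Then every limit point in law of $(L_t^*,Z(V_t))$ under the null has the form*
$$\Big(\kappa^*(t)\exp\big(\textstyle\sum_Ca_CX_C-\|a\|^2/2\big),\,X\Big),\qquad a\in\ell^2(\mathcal C).$$

### 4.3 Latent block models as null

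Now let $P$ be a fixed latent block model on a finite set $\mathcal Y$. Rows and columns receive independent hidden labels from finite sets, with laws $p$ and $q$. Given the labels, the entries are independent, with law $\pi_{ab}$ for labels $a$ and $b$. All these probabilities are assumed positive.

After merging labels, we may assume that the array $(\pi_{ab})$ has no two equal rows and no two equal columns. Let $\Gamma$ be the group of pairs of label permutations that preserve $(p,q,\pi)$. Appendix D defines connected statistics $Z(Y,\ell)$ of the matrix and its labelling $\ell$. Each $\tau\in\Gamma$ acts on them by a fixed orthogonal map, $Z(Y,\tau\ell)=\tau Z(Y,\ell)$. The likelihood ratio $L_t$ is still that of $Y_{V_t}$ alone.

**Theorem 4.2.** *Let $P$ be such a block model and let $Q_N$ be any dissociated RCE laws on $\mathcal Y$. Suppose that $m,n\to\infty$ with $\log(mn)=o(m\wedge n)$. Every subsequence has a further subsequence, a nonincreasing $\kappa:(0,\infty)\to[0,1]$ and coefficients $\mu$ such that $\sigma^2(t)<\infty$ when $\kappa(t)>0$ and, at every point of right-continuity of $\kappa$, under $P$,*
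$$\big(L_t,Z(V_t)\big)\xrightarrow{\mathcal D}\Big(\frac{\kappa(t)}{|\Gamma|}\sum_{\tau\in\Gamma}\Lambda_t(\tau X),\,X\Big).$$

When $\Gamma$ is trivial, the limit has the same form as in Theorem 3.1. Both theorems are proved in Appendix D.

## 5. Conclusion

Against a fixed i.i.d. null on a finite set, and away from critical sizes, a dissociated exchangeable alternative can do only two things in the limit. It can reveal itself with some probability, and it can shift the connected $U$-statistics. Proving LAN for a particular model thus reduces to proving contiguity on a slightly larger matrix and identifying the shifts.

The theorem gives no rate of convergence, and it does not compute $\kappa$, whose jumps encode the detection thresholds of particular models. We leave open the cases of sparse nulls and of nulls with a continuum of latent types.

## Appendix A. Proofs for Section 1

*Proof of Lemma 1.1.* Consider a mixed moment $\mathbb E_P\prod_{l=1}^kZ_{G_l}(V_{t_l})$ with $t_l\in\{s,t\}$. Let $a$ and $a'$ be the total numbers of rows and columns of $G_1,\dots,G_k$. The moment is a sum of bounded terms over tuples of copies, divided by a quantity of order $m^{a/2}n^{a'/2}$.

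A term vanishes unless each of its vertices and edges lies in at least two copies. There are $O(m^{a/2}n^{a'/2})$ tuples that cover each of their vertices at least twice. Only $o(m^{a/2}n^{a'/2})$ of them cover some vertex three times or more.

In the remaining nonzero terms, two copies that share an edge also share every edge adjacent to it, since no third copy meets its endpoints. The components therefore coincide in vertex-disjoint pairs. Such a term equals $1$ if the colors agree and $0$ otherwise. Since $c_G\sim\prod_Cc_C^{k_C}/k_C!$, the moment tends to
$$\prod_{l,C}\big(k_C(G_l)!\big)^{-1/2}\sum_{\text{matchings}}\ \prod_{\text{pairs}}\Big(\frac{t_l\wedge t_{l'}}{t_l\vee t_{l'}}\Big)^{v(C)/2}.$$
The sum is over the perfect matchings of all components in which each pair consists of components of the same class $C$, taken from $G_l$ and $G_{l'}$ with $l\ne l'$.

By the diagram formula for Wick products (Janson, 1997, Thm. 3.12), this is the corresponding mixed moment of the polynomials $H_{G_l}$ evaluated at the stated Gaussian variables. Taking all $G_l$ connected gives the first claim. Expanding $\mathbb E_P(Z_G-H_G(Z))^2$ gives the second. ∎

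## Appendix B. Proofs for Section 2

*Proof of Lemma 2.1.* (1) Choose $t$ with $\kappa(t)>0$. Average $f$ over a diverging number of vertex-disjoint submatrices of $V_t$. By dissociation, the average concentrates around $\mathbb E_Pf$ under $P$ and around $\mathbb E_Qf$ under $Q$. If these means stayed apart along a subsequence, we would have $\kappa(t)=0$.

(2) By telescoping, $\|\chi_G-\chi_G^\circ\|_2\le\sum_u\|\mathbb E_u\chi_G\|_2$. Let $G'$ be obtained from $G$ by replacing $u$ with a new vertex. Given $\mathcal F(V(G)\setminus\{u\})$, the variables $\chi_G$ and $\chi_{G'}$ are i.i.d. Hence
$$\|\mathbb E_u\chi_G\|_2^2=\mathbb E_Q[\chi_G\chi_{G'}]\to\mathbb E_P[\chi_G\chi_{G'}]=0.$$

(3) The expectation $\mathbb E_Q\prod_l\chi^\circ_{G_l}$ vanishes if some vertex $u$ lies in only one copy, as is seen by applying $\mathbb E_u$. In the notation of Appendix A, this leaves $O(m^{a/2}n^{a'/2})$ tuples, of finitely many isomorphism types. For each type, $\mathbb E_Q\prod_l\chi_{G_l}^\circ\to\mathbb E_P\prod_l\chi_{G_l}$ by parts (1) and (2). So the mixed moments of the $Z_G^\circ$ under $Q$ have the same limits as those of the $Z_G$ under $P$. ∎

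*Proof of Proposition 2.2.* Since $W_{t,1}\le W_{t,M}\le MW_{t,1}$, it suffices to treat $M=1$. Fix $t$ with $\kappa(t)>0$, and write $\nu=\nu_{t,1}$ and $\mathbb E_\nu$ for its integral. Then $\nu\le Q$, and $\nu\le P$ on events determined by $Y_{V_t}$. The mass of $\nu$ tends to $\kappa_1(t)>0$.

Fix a connected graph $C$ with vertices numbered $1,\dots,v$. Write $\chi(y)$ and $\chi^\circ(y)$ for the variables of the copy placed on a tuple $y$ of distinct vertices. Fix a small $\delta>0$. Let $d_k=\lfloor\delta m\rfloor$ if $k$ is a row of $C$, and $d_k=\lfloor\delta n\rfloor$ otherwise. A *box* over $I\subseteq[v]$ is a family $A=(A_k)_{k\in I}$ of disjoint subsets of $V_t$, where $A_k$ lies on the side of $k$ and has $d_k$ elements. We take $\delta$ small enough for the disjoint boxes used below to fit.

Let $J\subseteq[v]$, let $x=(x_k)_{k\in J}$ be distinct vertices of $V_t$ on the appropriate sides, and let $A$ be a box over $[v]\setminus J$ that avoids $x$. Set
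$$S_J(x;A)=\Big(\prod_{k\notin J}d_k\Big)^{-1/2}\sum_{y\in\prod_kA_k}\chi(x,y).$$
Define $S_J^\circ$ in the same way from $\chi^\circ$, and let $R_J=S_J-S_J^\circ$. By invariance of $\nu$, the norm $\rho_J=\|R_J(x;A)\|_{L^2(\nu)}$ does not depend on $(x,A)$.

**Step 1: replacing a box.** If $A$ and $A'$ are disjoint boxes avoiding $x$, then
$$\|R_J(x;A)-R_J(x;A')\|_{L^2(\nu)}\le2\sum_{k\notin J}\rho_{J\cup\{k\}}.\tag{5}$$
To see this, replace the sets one at a time. When $A_k=\{y_1,\dots,y_{d_k}\}$ is replaced by $A_k'=\{y_1',\dots,y_{d_k}'\}$, the difference is $d_k^{-1/2}\sum_l\Delta_l$, where
$$\Delta_l=R_{J\cup\{k\}}(x,y_l;\cdot)-R_{J\cup\{k\}}(x,y_l';\cdot)$$
and the dot stands for the other sets. Transposing $y_l$ and $y_l'$ preserves $\nu$, changes the sign of $\Delta_l$ and fixes the other terms. So the $\Delta_l$ are orthogonal in $L^2(\nu)$. Each has norm at most $2\rho_{J\cup\{k\}}$, which proves (5).

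**Step 2: $\rho_J\to0$ for every nonempty $J$.** We use downward induction on $|J|$. The case $J=[v]$ is Lemma 2.1(2). Let $\emptyset\ne J\ne[v]$. Choose pairwise disjoint boxes $B$ over $J$ and $A,A'$ over $[v]\setminus J$.

For functions of $x\in\prod_kB_k$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm for the uniform probability. Write $S,S^\circ,R$ for the functions built on $A$, and $S',S'^\circ,R'$ for those built on $A'$. By (5) and the induction hypothesis,
$$2\rho_J^2-2\,\mathbb E_\nu\langle R,R'\rangle=\mathbb E_\nu\|R-R'\|^2\to0.$$
It remains to prove that $\mathbb E_\nu\langle R,R'\rangle\to0$.

Let $\mathcal G$ be generated by the AHK variables that are not attached to any vertex of $A'$. Expand $S'^\circ(x)S'^\circ(\tilde x)$ as a double sum over tuples $y',\tilde y'$. The terms with $y'\ne\tilde y'$ have zero conditional mean given $\mathcal G$. Therefore
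$$\mathbb E_Q[S'^\circ(x)S'^\circ(\tilde x)\mid\mathcal G]=\mathbb E_Q[\chi^\circ(x,y')\chi^\circ(\tilde x,y')\mid\mathcal F(x\cup\tilde x)]=:\Sigma(x,\tilde x).$$
The kernel $\Sigma$ is bounded. For tuples $y$ from $A$ and $y'$ from $A'$, conditional independence gives
$$\mathbb E_Q\Sigma(x,\tilde x)^2=\mathbb E_Q\big[\chi^\circ(x,y)\chi^\circ(\tilde x,y)\chi^\circ(x,y')\chi^\circ(\tilde x,y')\big].$$
By Lemma 2.1, this converges to the same expectation under $P$, with $\chi$ in place of $\chi^\circ$.

Since $C$ is connected, it has an edge joining some $j\in J$ to some $k\notin J$. If $x_j\ne\tilde x_j$, the entry joining $x_j$ to $y_k$ occurs only in the first factor, so the limit is zero. The pairs with $x_j=\tilde x_j$ form a fraction $1/d_j$ of all pairs. Hence
$$\varepsilon_N:=\mathbb E_Q\operatorname{avg}_{x,\tilde x}\Sigma(x,\tilde x)^2\to0.$$

For any $\mathcal G$-measurable function $F$ of $x$, the Cauchy–Schwarz inequality gives
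$$\mathbb E_Q[\langle F,S'^\circ\rangle^2\mid\mathcal G]=\operatorname{avg}_{x,\tilde x}F(x)F(\tilde x)\Sigma(x,\tilde x)\le\|F\|^2\big(\operatorname{avg}\Sigma^2\big)^{1/2}.$$
Thus $\mathbb E_Q[\langle F,S'^\circ\rangle^2/\|F\|^2]\le\varepsilon_N^{1/2}$, with $0/0=0$. Using $\nu\le Q$ and Cauchy–Schwarz again,
$$\mathbb E_\nu|\langle F,S'^\circ\rangle|\le\varepsilon_N^{1/4}\big(\mathbb E_\nu\|F\|^2\big)^{1/2}.\tag{6}$$

We have $\mathbb E_\nu\|S\|^2\le\mathbb E_P\|S\|^2=1$ and $\mathbb E_\nu\|S^\circ\|^2\le\mathbb E_Q(\chi^\circ)^2=O(1)$. So (6) shows that $\langle S,S'^\circ\rangle$ and $\langle S^\circ,S'^\circ\rangle$ tend to zero in $L^1(\nu)$. Exchanging $A$ and $A'$ gives the same for $\langle S^\circ,S'\rangle$. Finally, (6) in the special case $Q=\nu=P$ gives $\mathbb E_P|\langle S,S'\rangle|\to0$, and this bounds $\mathbb E_\nu|\langle S,S'\rangle|$. These four terms make up $\langle R,R'\rangle$, so the induction is complete.

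**Step 3: all boxes give the same remainder.** Let $r$ be the number of rows of $C$. For a box $A$ over $[v]$, put
$$\bar R(A)=\Big(\frac{m^rn^{v-r}}{|\mathrm{Aut}(C)|}\Big)^{1/2}\operatorname{avg}_{y\in\prod_kA_k}(\chi-\chi^\circ)(y).$$
For fixed $\delta$, this is a bounded multiple of $R_\emptyset(A)$. Define $\bar R_s$ by the same formula, averaging over all placements of $C$ in $V_s$. Then
$$Z_C(V_s)-Z_C^\circ(V_s)=\big(s^{v/2}+o(1)\big)\bar R_s,\tag{7}$$
where the $o(1)$ is deterministic.

By (5) and Step 2, $\bar R(A)-\bar R(A')\to0$ in $L^2(\nu)$ for disjoint boxes. Any two boxes are disjoint from a third, so this holds uniformly over all pairs of boxes. Let $s\le t$, and take $\delta$ small enough that $V_s$ contains a box. Then $\bar R_s$ is the average of $\bar R(A')$ over the boxes in $V_s$. Consequently,
$$\bar R_s-\bar R(A)\to0\quad\text{and}\quad\bar R_s-\bar R_t\to0\qquad\text{in }L^2(\nu).\tag{8}$$

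**Step 4: the remainder is deterministic.** Let $\mu_N(t)$ be a median of $\bar R_t$ under the normalized measure $\nu$. It is bounded, because $\bar R_t$ is bounded in $L^2(\nu)$ by (7) and the mass of $\nu$ is bounded below.

Suppose that $\nu(\bar R_t>\mu_N(t)+2\epsilon)\ge\epsilon$ along a subsequence, where $0<\epsilon<\kappa_1(t)/2$. We also have $\nu(\bar R_t\le\mu_N(t))\ge\epsilon$ for large $N$. Fix an integer $h$, and choose $\delta$ small enough to fit $h$ disjoint boxes. Their remainders are i.i.d. under $Q$. By (8) and $\nu\le Q$,
$$Q\big(\bar R(A)>\mu_N(t)+\epsilon\big)^h\ge\epsilon-o(1),\qquad Q\big(\bar R(A)\le\mu_N(t)+\epsilon\big)^h\ge\epsilon-o(1).$$
This forces $2\epsilon^{1/h}\le1$, which is false for large $h$. The lower tail is treated in the same way. So $\bar R_t-\mu_N(t)\to0$ in $\nu$-measure.

**Step 5: the constant does not depend on $t$.** Let $s\le t$. By (3), every event $E$ satisfies $\nu_{t,1}(E)\le M\nu_{s,1}(E)+1/M$ for all $M$. Hence $\bar R_s-\mu_N(s)$ also tends to zero in $\nu_{t,1}$-measure. With (8), this gives $\mu_N(s)-\mu_N(t)\to0$.

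Fix one $t_0$ with $\kappa(t_0)>0$, and extract a subsequence along which $\mu_N(t_0)$ converges for every $C$. Call the limits $\mu_C$. The proposition follows from (7). ∎

## Appendix C. Proofs for Section 3

*Proof of Proposition 3.2.* Fix $t'>t$ and $M$, and let $K_N=\mathbb E_P[L_{t'}\wedge M\mid Y_{V_t}]$. By Jensen's inequality, $K_N\le L_t\wedge M$. Therefore
$$\mathbb E_P|L_t\wedge M-K_N|\to\kappa_M(t)-\kappa_M(t').$$
The function $L_{t'}\wedge M$ is symmetric in $V_{t'}$, so it equals $\sum_Gf_{N,G}Z_G(V_{t'})$ with $\sum_Gf_{N,G}^2\le M^2$. By (1), $K_N=\sum_G\varrho_Gf_{N,G}Z_G(V_t)$. The terms with $v(G)>D$ have total $L^2$ norm at most $M\theta^D$.

Only finitely many classes have $v(G)\le D$. Along a further subsequence their coefficients converge. By Lemma 1.1, their sum converges, jointly with $(L_t,Z(V_t))$, to a polynomial $F(X)$. By Fatou's lemma,
$$\mathbb E|L-F(X)|\le\big(\kappa(t)-\kappa_M(t)\big)+\big(\kappa_M(t)-\kappa_M(t')\big)+M\theta^D.$$
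Let $D\to\infty$, then $M\to\infty$, then $t'\downarrow t$. The bound tends to zero because $t$ is not critical. So $L$ is an $L^1$ limit of functions of $X$. ∎

*Proof of Proposition 3.3.* We rename the window size $s$. Fix a finite set $\mathcal S\subset\mathcal C$, and let $\gamma$ be the standard Gaussian law on $\mathbb R^{\mathcal S}$. Put $a=(\mu_Cs^{v(C)/2})_{C\in\mathcal S}$ and $Z_t^\circ=(Z_C^\circ(V_t))_{C\in\mathcal S}$.

By Lemma 2.1, $Z_t^\circ$ converges in law to $\gamma$ under $Q$, and $\nu_{t,M}\le Q$. So along a further subsequence, for every $M$ and every $t$ that is rational or equal to $s$, the image of $\nu_{t,M}$ under $Z_t^\circ$ converges weakly to $g_{t,M}\,\gamma$. Here $0\le g_{t,M}\le1$, the functions increase with $M$, and $\int g_{t,M}\,d\gamma=\kappa_M(t)$. Let $g=\sup_Mg_{s,M}$.

By (2) and Proposition 2.2, for bounded continuous $\psi$,
$$\mathbb E[(L\wedge M)\psi(X_{\mathcal S})]=\int\psi(x+a)\,g_{s,M}(x)\,\gamma(dx).\tag{9}$$
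For $M=1$, this describes a measure of mass $\kappa_1(s)>0$ that lies below both $\gamma$ and its translate by $a$. Hence $\kappa_1(s)\le2\Phi(-|a|/2)$. The bound is uniform in $\mathcal S$, so $\sigma^2(s)<\infty$.

Now suppose that $s$ is not critical. We show that $g$ is constant. Fix a rational $t>s$, and let $(U,U')$ be the Gaussian limit of $(Z_s^\circ,Z_t^\circ)$ under $Q$. This pair is exchangeable. Let $\mathcal T\psi(x)=\mathbb E[\psi(U')\mid U=x]$. For uniformly bounded $f_N$ and bounded continuous $\psi$, we claim that
$$\mathbb E_Q\big[f_N\{\psi(Z_t^\circ)-\mathcal T\psi(Z_s^\circ)\}\big]\to0\quad\text{if $f_N$ is $\mathcal F(V_s)$-measurable},\tag{10}$$
$$\mathbb E_Q\big[f_N\{\psi(Z_s^\circ)-\mathcal T\psi(Z_t^\circ)\}\big]\to0\quad\text{if $f_N$ is symmetric in $V_t$}.\tag{11}$$

In the first case, copies with a vertex outside $V_s$ do not contribute, so $\mathbb E_Q[f_NZ_G^\circ(V_t)]=\varrho_G\mathbb E_Q[f_NZ_G^\circ(V_s)]$. In the second case, all copies in $V_t$ contribute equally, so $\mathbb E_Q[f_NZ_G^\circ(V_s)]=\varrho_G\mathbb E_Q[f_NZ_G^\circ(V_t)]$.

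For $G$ with components in $\mathcal S$, we have $\mathcal TH_G=(s/t)^{v(G)/2}H_G$. Lemma 2.1(3) thus gives (10) and (11) for $\psi=H_G$, and hence for all polynomials. They extend to bounded continuous $\psi$ because polynomials are dense in $L^1(\gamma)$, $\mathcal T$ is a contraction of $L^1(\gamma)$, and $Z^\circ$ converges with all moments.

Let $\psi_1,\psi_2$ be continuous with values in $[0,1]$. By (3),
$$\mathbb E_Q[W_{t,M'}\psi_1(Z_s^\circ)\psi_2(Z_t^\circ)]\le\mathbb E_Q[W_{s,M}\psi_1(Z_s^\circ)\psi_2(Z_t^\circ)]+M'/M.$$
Apply (11) on the left with $f_N=W_{t,M'}\psi_2(Z_t^\circ)$, and (10) on the right with $f_N=W_{s,M}\psi_1(Z_s^\circ)$. Letting $N\to\infty$ and then $M\to\infty$ gives
$$\mathbb E[g_{t,M'}(U')\psi_1(U)\psi_2(U')]\le\mathbb E[g(U)\psi_1(U)\psi_2(U')].$$
Since $\psi_1$ and $\psi_2$ are arbitrary, $g_{t,M'}(U')\le g(U)$ almost surely.

Because $s<t$, the pair $(U,U')$ has an everywhere positive density. So $g_{t,M'}(x')\le g(x)$ for almost all $(x,x')$. Integrating over $x'$ gives $g\ge\kappa_{M'}(t)$ almost everywhere. Letting $M'\to\infty$ and $t\downarrow s$ gives $g\ge\kappa(s)$. As $\int g\,d\gamma=\kappa(s)$, we conclude that $g=\kappa(s)$ almost everywhere.

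Letting $M\to\infty$ in (9) now gives
$$\mathbb E[L\psi(X_{\mathcal S})]=\kappa(s)\,\mathbb E\psi(X_{\mathcal S}+a)=\kappa(s)\,\mathbb E[\Lambda_s(X)\psi(X_{\mathcal S})].$$
This holds for every finite $\mathcal S$, which proves the claim. ∎

*Proof of Corollary 3.6.* If $\kappa\equiv0$, any $\mu$ will do. Otherwise fix $t$ with $\kappa(t)>0$ and work on $V_t$. By dissociation, $\mathbb E_Q\chi_G$ is the product of the means of its components. Hence
$$\mathbb E_QZ_G\to\prod_C\big(b_Ct^{v(C)/2}\big)^{k_C}/\sqrt{k_C!}.$$

Expand $Z_C^2$ in the basis $(Z_G)$. The expansion holds pointwise because $\pi$ has full support, and it involves only the finitely many classes with $v(G)\le2v(C)$. By Lemma 1.1, the coefficient tends to $1$ for $G=\emptyset$, to $\sqrt2$ for $G=C\sqcup C$, and to $0$ otherwise. So $\mathbb E_QZ_C^2\to1+b_C^2t^{v(C)}$, and the $Q$-variance of $Z_C$ tends to $1$.

The variable $Z_C^\circ$ is centered, has variance tending to $1$, and is orthogonal to $Z_C-Z_C^\circ$, which is a sum of terms involving fewer than $v(C)$ vertices. Thus $Z_C-Z_C^\circ\to b_Ct^{v(C)/2}$ in $L^2(Q)$, and Proposition 2.2 gives $\mu_C=b_C$.

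For the last claim, apply (4) along common subsequences. The two likelihood ratios differ by $o_P(1)$. They are uniformly integrable by contiguity, so their difference tends to zero in $L^1(P)$. ∎

## Appendix D. Proofs for Section 4

*Proof of Theorem 4.1.* We may assume that $\kappa^*(t)>0$. Freeze the signal strength at $t$ and let only the window vary. This gives an i.i.d. null and dissociated alternatives that are absolutely continuous on each window. Along a further subsequence, they define a function $\kappa$.

The proofs of Lemmas 1.1 and 2.1 and of Propositions 2.2 and 3.3 use only that the basis is countable and that each $e_k$ is bounded, so these results apply. We have $\kappa(t)=\kappa^*(t)$, and Jensen's inequality gives $\kappa(t')\ge\kappa^*(t')$ for $t'>t$. So $t$ is not critical for $\kappa$, and Proposition 3.3 identifies $\mathbb E[L\mid X]$. It remains to adapt Proposition 3.2.

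To pass from $t'$ to $t$, restrict to $V_t$ and then transform each entry independently. In the Gaussian model, use $y\mapsto(t/t')y+\mathcal N(0,1-t^2/t'^2)$. In the Poisson model, use thinning with retention probability $t/t'$. Let $K_N$ be the null conditional expectation of $L_{t'}^*\wedge M$ given the output. As before, $K_N\le L_t^*\wedge M$.

Expand $L_{t'}^*\wedge M$ using the orthonormal Hermite or Charlier polynomials as colors. For one entry, the conditional expectation maps the polynomial of degree $k$ to $\vartheta^k$ times its counterpart, where $\vartheta=t/t'$ or $\sqrt{t/t'}$ respectively. So the terms of $K_N$ with total degree above $D$ have norm at most $M\vartheta^D$, and only finitely many classes remain.

For an uncolored graph $F$, normalized summation over copies is an isometry on the $\mathrm{Aut}(F)$-invariant kernels that are centered in each entry. Each remaining statistic is therefore approximated in $L^2(P)$, uniformly in $N$, by finite combinations of the $Z_G$ built from the bounded basis. The proof of Proposition 3.2 now applies with $\kappa^*$ in place of $\kappa$. ∎

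*Proof of Theorem 4.2.* **Step 1: observed labels.** Suppose first that the labels are observed, and that under the alternative they are functions of $\xi_i$ and $\eta_j$. Allow graphs to have isolated vertices, and let $\chi_G$ be the product of the following factors.

- A non-isolated row $i$ carries a label $a$ and contributes $\mathbf 1\{\ell_i=a\}/\sqrt{p_a}$. Columns are treated likewise.
- An edge $ij$ between labels $a$ and $b$ carries a color $k\ge1$ and contributes $e_k^{ab}(Y_{ij})$. Here $1,e_1^{ab},\dots$ is an orthonormal basis of $L^2(\pi_{ab})$.
- An isolated vertex carries a nonconstant member of an orthonormal basis of $L^2(p)$ or $L^2(q)$ containing $1$, and contributes that function of its label.

A single vertex counts as a connected graph. These functions are bounded and orthonormal, and a dimension count shows that they form a basis. They are multiplicative over disjoint unions, and there are finitely many classes for each number of vertices. Also, $\mathbb E_P[\chi_Gf]=0$ if $f$ does not depend on the entry at some edge of $G$, or on any observation at some vertex of $G$.

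These are the only properties of the basis used in the proof of Theorem 3.1. That theorem therefore holds for the labelled likelihood ratio $\tilde L_t(Y,\ell)$. Each $\tau\in\Gamma$ preserves the null law and the span of the $\chi_G$ with a given underlying graph. This gives the orthogonal action on $Z$.

**Step 2: recognizing the labels.** We use a version of the similarity distance of Lovász and Szegedy (2010). For a dissociated law, let $w(x,y)\in\mathbb R^{\mathcal Y}$ be the law of $Y_{11}$ given $\xi_1=x$ and $\eta_1=y$. Define
$$d(x,x')=\int\Big|\int\langle w(x,y)-w(x',y),w(x'',y)\rangle\,dy\Big|\,dx'',$$
$$\hat d(i,i')=\operatorname{avg}_{i''}\big|\operatorname{avg}_j\big(\mathbf 1\{Y_{ij}=Y_{i''j}\}-\mathbf 1\{Y_{i'j}=Y_{i''j}\}\big)\big|,$$
with averages over $V_t$, and define both similarly for columns. Since $\log(mn)=o(m\wedge n)$, Hoeffding's inequality and a union bound show that
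$$\max_{i,i'}|\hat d(i,i')-d(\xi_i,\xi_{i'})|\to0\tag{12}$$
in probability, uniformly over dissociated laws, and likewise for columns.

Under $P$, the pseudometric $d$ vanishes within a label. If it vanished between row labels $a\ne a'$, taking $x''$ in each of these two classes would give $\sum_bq_b|\pi_{ab}-\pi_{a'b}|^2=0$, which is excluded. So there is $\epsilon>0$ such that $d\ge10\epsilon$ between different labels on either side.

Let $E_t$ be the event that $V_t$ admits a labelling $\hat\ell$ with the following properties.

- On each side, $\hat d\le\epsilon$ within labels and $\hat d\ge9\epsilon$ between labels.
- The label frequencies and the entry frequencies in each block are within $(m\wedge n)^{-1/4}$ of $(p,q,\pi)$.

Under $P$, the true labelling has these properties with probability tending to $1$. The first property determines the partition. For large $N$, the second then determines $\hat\ell$ up to $\Gamma$.

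**Step 3: labelling the alternative.** If $Q(E_t)\to0$ for all $t$, the theorem holds with $\kappa\equiv0$. Otherwise, pass to a subsequence along which $Q(E_{t_0})$ is bounded below for some $t_0$.

A choice of *centers* assigns one vertex of $V_{t_0}$ to each label. It labels every latent value by its $d$-nearest center, with a fixed rule for ties. Consider the frequencies in $V_{t_0}$ of these labels, of the triples (row label, column label, entry), and of the vertices within distance $2\epsilon$ of a center. Apply McDiarmid's inequality conditionally on the latent values of the centers, and take a union bound over the polynomially many choices. With probability tending to $1$, all these frequencies are within $o(1)$ of the corresponding probabilities, for all choices at once.

Hence there is an outcome in $E_{t_0}$ for which these approximations and (12) hold. In that outcome, take one center in each class of $\hat\ell$, and freeze their latent values. In this outcome the nearest-center labelling equals $\hat\ell$, and every vertex is within $2\epsilon$ of its center. We obtain deterministic labelling functions on $[0,1]$, and so a labelled alternative $\tilde Q$ with marginal $Q$. It has three properties:

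- its label and block probabilities converge to $(p,q,\pi)$;
- centers on the same side are more than $8\epsilon$ apart;
- on each side, the balls of radius $2\epsilon$ around the centers have total probability $1-o(1)$.

Now fix any $t$ and sample $(Y,\ell)$ from $\tilde Q$. With probability tending to $1$, (12) holds, the frequencies under $\ell$ are within $o(1)$ of $(p,q,\pi)$, and all but a fraction $o(1)$ of the rows and of the columns lie in the balls.

Suppose that $E_t$ also holds. Each class of $\hat\ell$ then meets a ball. The whole class lies within $4\epsilon$ of that center, which is therefore its nearest center. Two classes cannot share a center, as they are more than $8\epsilon$ apart. So $\ell$ and $\hat\ell$ differ by a pair of label permutations, and the frequencies force this pair to lie in $\Gamma$. Thus
$$\tilde Q\big(E_t\cap\{\ell\notin\Gamma\hat\ell\}\big)\to0.\tag{13}$$

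**Step 4: removing the labels.** We have $L_t(Y)=\sum_{\ell'}\tilde L_t(Y,\ell')P(\ell'\mid Y)$. On $E_t$, the terms with $\ell'\notin\Gamma\hat\ell$ have total $P$-expectation equal to the probability in (13). The $|\Gamma|$ remaining labellings have equal posterior probabilities, whose sum tends to $1$ in probability. Hence, with $\ell$ the true labelling under $P$,
$$L_t(Y)=\frac1{|\Gamma|}\sum_{\tau\in\Gamma}\tilde L_t(Y,\tau\ell)+o_P(1).$$
Each $(Y,\tau\ell)$ has the same law as $(Y,\ell)$. Applying Step 1, in the form (4), to each term completes the proof. ∎
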